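# A Short Proof of Consistency for Regularized Posteriors in Linear Inverse Problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of the consistency theorem of Florens and Simoni for the Tikhonov-regularized Gaussian posterior, in a linear inverse problem with known operator and trace-class noise covariance. As in their theorem, the true parameter differs from the prior mean by an element of the reproducing kernel Hilbert space of the prior, and rates require a source condition of order $0<\beta\le 2$.

The proof uses the positivity of the noise covariance $\Sigma_n$ in place of a perturbation expansion. One scalar product and one identity control both the mean and the variance. The remainder $\|\Sigma_n\|^2/\alpha_n^3$ in the original bounds, where $\alpha_n\to0$ is the regularization parameter, improves to $\|\Sigma_n\|^2/\alpha_n^2$. For true values as above, the regularized posterior is consistent as soon as $\operatorname{tr}\Sigma_n/\alpha_n\to0$.

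JEL codes: C11, C14.
Keywords: Tikhonov regularization, Gaussian prior, Source condition, Posterior consistency.

## 1 Introduction

This note concerns the recovery of an element $x$ of a Hilbert space from the observation

$$\hat Y=Kx+U, \tag{1}$$

where $K$ is a known linear operator and the noise $U$ has covariance $\Sigma_n$. With a Gaussian prior of covariance $\Omega_0$, the usual formula for the posterior mean contains the inverse of $\Sigma_n+K\Omega_0K^*$, which is unbounded in infinite dimension. Florens and Simoni [4] add $\alpha_nI$ to this operator and call the resulting Gaussian measure the *regularized posterior distribution*. Their main result, Theorem 4, states that under a source condition of order $\beta\le2$ the squared error of its mean is

$$\mathcal O_p\Big(\alpha_n^\beta+\frac{\operatorname{tr}\Sigma_n}{\alpha_n}+\frac{\|\Sigma_n\|^2}{\alpha_n^3}\Big). \tag{2}$$

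Their Theorem 5 is the companion bound for the variance.

The proof in [4] expands around $\Sigma_n=0$. It splits the error of the mean into four terms and the variance into two. Three of these terms are differences of resolvents, estimated factor by factor, and the bound on the regularization bias is admitted without proof. Later versions of this work are Simoni (2009) [9] and Florens and Simoni (2012) [5].¹

A related literature studies the exact posterior under a rescaled prior. Knapik, van der Vaart and van Zanten (2011) [7] and Agapiou and Mathé (2014) [2] work with commuting operators. Agapiou, Larsson and Stuart (2013) [1] and Mathé (2018) [8] replace commutativity by conditions linking the prior, the noise and $K$. Neither kind of assumption is made in [4] or here.

Our proof rests on two observations. First, since $\Sigma_n\ge0$, it can be discarded from a quadratic form, and this bounds the full reconstruction operator without any expansion. Second, the only other effect of $\Sigma_n$ is to shift the noise by a small vector, to which the same bound applies. No difference of resolvents has to be estimated, and the variance needs no separate argument.

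The ingredients are classical. The substitution $T=K\Omega_0^{1/2}$ and the comparison with the ordinary Tikhonov bias are already in [4]. Testing a regularized equation against its own solution, and the spectral bound on the bias, are standard in regularization theory; see Engl, Hanke and Neubauer (2000) [3], and Grasmair (2011) [6] for estimates in the dual variable. Our contribution is to combine them so that the expansion becomes unnecessary. All the estimates we use are proved below.

Section 2 states the assumptions and Section 3 recalls the regularized posterior. Section 4 contains the proof and the theorems. An example in Section 4.1, which is not needed for the proof, shows the limits of the conclusions.

¹ Statement numbers and comparisons refer to [4]. From memory, [5] keeps the same decomposition and has the remainder $\alpha_n^{\min(\beta+1,2)-4}\|\Sigma_n\|^2$, which equals ours for $\beta\ge1$ and is larger for $\beta<1$. We have not checked the full texts of [5] and [9].

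## 2 The Model

Let $\mathcal X$ and $\mathcal Y$ be real separable Hilbert spaces. We write $x_*\in\mathcal X$ for the true value of the parameter, and $P^{x_*}$, $\mathbb E^{x_*}$ for the sampling probability and expectation.

**Assumption 1** *$\hat Y=Kx_*+U$, where $K:\mathcal X\to\mathcal Y$ is bounded and injective, and $U$ is a centered random element of $\mathcal Y$ with trace-class covariance $\Sigma_n$. In particular, $\mathbb E^{x_*}\|U\|^2=\operatorname{tr}\Sigma_n$.*

**Assumption 2** *The prior is Gaussian, with mean $x_0\in\mathcal X$ and injective trace-class covariance $\Omega_0$.*

These assumptions are implied by those of [4], where in addition $K$ is Hilbert–Schmidt, $U$ is Gaussian and $\Sigma_n$ is injective.

The reproducing kernel Hilbert space of the prior is the range $\mathcal H(\Omega_0)=\mathcal R(\Omega_0^{1/2})$. Regularity is measured by

$$T=K\Omega_0^{1/2},\qquad \Phi_\beta=\mathcal R\big((T^*T)^{\beta/2}\big),\qquad 0<\beta\le2 .$$

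The restriction $\beta\le 2$ is the one made in [4] just before Theorem 4. Since $T$ is compact and injective, $T^*T$ has an orthonormal eigenbasis $(e_j)$ with eigenvalues $t_j>0$.

## 3 Solution of the Ill-Posed Inverse Problem

Let $\alpha=\alpha_n>0$ and put

$$M=\alpha I+\Sigma_n+TT^*,\qquad G=T^*M^{-1}.$$

The inverse is bounded because $M\ge\alpha I$. The regularized posterior $\mu_\alpha^{\mathcal F}$ is the Gaussian measure with mean and covariance

$$\mathbb E_\alpha(x|\hat Y)=x_0+\Omega_0^{1/2}G(\hat Y-Kx_0),\qquad V_\alpha=\Omega_0^{1/2}(I-GT)\Omega_0^{1/2}. \tag{3}$$

These are formulas (15) and (14) of [4]. From $TT^*\le M$ we get $\|T^*M^{-1/2}\|\le1$, hence $0\le GT\le I$ and $0\le V_\alpha\le\Omega_0$. Thus $V_\alpha$ is a covariance operator.

## 4 Asymptotic Analysis

We first establish a deterministic inequality, and then apply it to the mean and to the variance.

Let $y\in\mathcal Y$ and $z=M^{-1}y$. Take the scalar product of $Mz=y$ with $z$, discard $\langle\Sigma_nz,z\rangle\ge0$, and complete the square:

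$$\|Gy\|^2=\|T^*z\|^2\le\langle y,z\rangle-\alpha\|z\|^2\le\frac{\|y\|^2}{4\alpha}. \tag{4}$$

Now let $\lambda\in\mathcal X$ and define $u$ by $\lambda=\alpha u+T^*Tu$. Then $T\lambda=MTu-\Sigma_nTu$. Since $GMTu=T^*Tu=\lambda-\alpha u$, we obtain

$$G(T\lambda+y)-\lambda=G(y-\Sigma_nTu)-\alpha u. \tag{5}$$

Finally, the inequality $\|a+b\|^2\ge4\langle a,b\rangle$ with $a=\alpha u$ and $b=T^*Tu$ gives

$$\|Tu\|^2\le\frac{\|\lambda\|^2}{4\alpha}. \tag{6}$$

Bounding the right side of (5) by (4) and (6) proves the following lemma.

**Lemma 1** *Let $b_\alpha(\lambda)=\|\alpha(\alpha I+T^*T)^{-1}\lambda\|$. For all $\alpha>0$, $\lambda\in\mathcal X$ and $y\in\mathcal Y$,*

$$\|G(T\lambda+y)-\lambda\|\le b_\alpha(\lambda)+\frac{\|y\|}{2\sqrt\alpha}+\frac{\|\Sigma_n\|\,\|\lambda\|}{4\alpha}.$$

The first term is explicit:

$$b_\alpha(\lambda)^2=\sum_j\Big(\frac{\alpha}{\alpha+t_j}\Big)^2\langle\lambda,e_j\rangle^2 .$$

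Dominated convergence, and the inequality $\alpha^{1-\beta/2}t^{\beta/2}\le\max(\alpha,t)\le\alpha+t$ for $0<\beta\le2$, give respectively

$$\lim_{\alpha\to0}b_\alpha(\lambda)=0\ \text{ for every }\lambda,\qquad b_\alpha(\lambda)\le\alpha^{\beta/2}\|w\|\ \text{ if }\lambda=(T^*T)^{\beta/2}w. \tag{7}$$

**Theorem 1** *Let Assumptions 1 and 2 hold, let $\alpha_n\to0$, and let $x_*-x_0\in\mathcal H(\Omega_0)$.*

*(i) If $\Omega_0^{-1/2}(x_*-x_0)\in\Phi_\beta$ with $0<\beta\le2$, then*

$$\mathbb E^{x_*}\|\mathbb E_\alpha(x|\hat Y)-x_*\|^2=\mathcal O\Big(\alpha_n^\beta+\frac{\operatorname{tr}\Sigma_n}{\alpha_n}+\frac{\|\Sigma_n\|^2}{\alpha_n^2}\Big),$$

*and $\|\mathbb E_\alpha(x|\hat Y)-x_*\|^2$ is $\mathcal O_p$ of the same quantity.*

*(ii) If $\operatorname{tr}\Sigma_n/\alpha_n\to0$, then $\mathbb E_\alpha(x|\hat Y)\to x_*$ in mean square and in $P^{x_*}$-probability, whether or not the condition in (i) holds.*

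**Proof:** Write $x_*-x_0=\Omega_0^{1/2}\lambda$. Then $\hat Y-Kx_0=T\lambda+U$, and by (3)

$$\mathbb E_\alpha(x|\hat Y)-x_*=\Omega_0^{1/2}\big(G(T\lambda+U)-\lambda\big).$$

Lemma 1 with $y=U$ and Minkowski's inequality give

$$\Big(\mathbb E^{x_*}\|\mathbb E_\alpha(x|\hat Y)-x_*\|^2\Big)^{1/2}\le\|\Omega_0\|^{1/2}\Big(b_\alpha(\lambda)+\frac12\sqrt{\frac{\operatorname{tr}\Sigma_n}{\alpha}}+\frac{\|\Sigma_n\|\,\|\lambda\|}{4\alpha}\Big).$$

Both parts follow from (7), using $\|\Sigma_n\|\le\operatorname{tr}\Sigma_n$ for (ii). The statements in probability follow by Markov's inequality. ∎

The variance corresponds to the case $y=0$.

**Theorem 2** *Let Assumptions 1 and 2 hold, let $\alpha_n\to0$, and let $\varphi\in\mathcal X$.*

*(i) If $\Omega_0^{1/2}\varphi\in\Phi_\beta$ with $0<\beta\le2$, then $\|V_\alpha\varphi\|^2=\mathcal O(\alpha_n^\beta+\|\Sigma_n\|^2/\alpha_n^2)$.*

*(ii) If $\|\Sigma_n\|/\alpha_n\to0$, then $\|V_\alpha\varphi\|\to0$, whether or not the condition in (i) holds.*

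**Proof:** With $\lambda=\Omega_0^{1/2}\varphi$, formula (3) reads $V_\alpha\varphi=\Omega_0^{1/2}(\lambda-GT\lambda)$. Apply Lemma 1 with $y=0$, and then (7). ∎

To pass from the two moments to the distribution, we need the trace of $V_\alpha$ to vanish.

**Corollary 1** *Let Assumptions 1 and 2 hold and let $x_*-x_0\in\mathcal H(\Omega_0)$. If $\alpha_n\to0$ and $\operatorname{tr}\Sigma_n/\alpha_n\to0$, then for every $\varepsilon>0$*

$$\mu_\alpha^{\mathcal F}\{x:\|x-x_*\|\ge\varepsilon\}\to0\qquad\text{in }P^{x_*}\text{-probability}.$$

**Proof:** By Chebyshev's inequality, this mass is at most

$$\varepsilon^{-2}\Big(\|\mathbb E_\alpha(x|\hat Y)-x_*\|^2+\sum_j\langle V_\alpha e_j,e_j\rangle\Big).$$

The first term tends to zero in probability by Theorem 1(ii). Each term of the series tends to zero by Theorem 2(ii) and lies between $0$ and $\langle\Omega_0e_j,e_j\rangle$. Since $\operatorname{tr}\Omega_0<\infty$, the series tends to zero by dominated convergence. ∎

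As $\alpha_n^{-2}\le\alpha_n^{-3}$ for large $n$, Theorems 1 and 2 contain Theorems 4 and 5 of [4], and in particular the bound (2).² The condition $\|\Sigma_n\|^2/\alpha_n^3\to0$ is no longer needed.

In the usual case $\operatorname{tr}\Sigma_n\asymp\|\Sigma_n\|\asymp1/n$, consistency requires only $n\alpha_n\to\infty$ in place of $n\alpha_n^{3/2}\to\infty$. Under the source condition, the choice $\alpha_n=n^{-1/(\beta+1)}$ then gives

$$\mathbb E^{x_*}\|\mathbb E_\alpha(x|\hat Y)-x_*\|^2=\mathcal O\big(n^{-\beta/(\beta+1)}\big),\qquad0<\beta\le2. \tag{8}$$

The bound (2) yields this rate only for $\beta\ge1$.

² In Theorem 4(ii) of [4] the limit is misprinted as $0$ in place of $x_*$. The hypothesis $x_*-x_0\in\mathcal H(\Omega_0)$ is not repeated in that part, but it is used in its proof and restated in the conclusion drawn from it.

### 4.1 An example limiting the rates

The discussion around Theorems 4 and 5 of [4] mentions two further rates, which are not part of those theorems: the squared error $n^{-2\beta/(\beta+3)}$ for the mean, and the order (2) for the posterior mass outside a neighborhood of $x_*$. For $\beta\le1$ the first is attained, by (8). We show that it can fail for $\beta>1$, and that the second can fail for every $\beta$.

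Take $\mathcal X=\mathcal Y=\ell^2$, $x_0=0$, Gaussian noise, $t_j=e^{-j^3}$, and

$$\Omega_0=\operatorname{diag}(j^{-2}),\qquad K=\operatorname{diag}(j\sqrt{t_j}),\qquad\Sigma_n=\Omega_0/n,\qquad x_*=(j^{-2}t_j^{\beta/2})_j .$$

All the assumptions of [4] hold, with $T^*T=\operatorname{diag}(t_j)$ and source element $w=(1/j)_j$. Put $\theta_j=t_j/(\alpha_n+n^{-1}j^{-2}+t_j)\in(0,1)$.

*The mean.* The $j$-th coordinate of $\mathbb E_\alpha(x|\hat Y)-x_*$ is

$$j^{-2}\big[-(1-\theta_j)t_j^{\beta/2}+\theta_j(nt_j)^{-1/2}\xi_j\big],\qquad\xi_j\sim\mathcal N(0,1).$$

Let $j$ be the first index with $t_j\le n^{-1/(\beta+1)}$. Then $j^3\sim(\log n)/(\beta+1)$ and $(nt_j)^{-1/2}\ge t_j^{\beta/2}$. On the event $\xi_j\le-1$, whose probability is a positive constant, the squared error is at least

$$j^{-4}t_j^\beta=n^{-\beta/(\beta+1)-o(1)}.$$

This holds for every choice of $\alpha_n$. The exponent in (8) therefore cannot be improved for this estimator under the stated assumptions, whereas $2\beta/(\beta+3)>\beta/(\beta+1)$ when $\beta>1$.

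*The distribution.* Take $\alpha_n=n^{-1/2}$, so that the order in (2) is a negative power of $n$. Let $j$ be the first index with $t_j\le\alpha_n$, so that $j^3\sim\frac12\log n$. Under $\mu_\alpha^{\mathcal F}$, the $j$-th coordinate is Gaussian with variance $j^{-2}(1-\theta_j)\ge1/(2j^2)$. Whatever its mean,

$$\mu_\alpha^{\mathcal F}\{x:\|x-x_*\|\ge1\}\ge\mathbb P\big(\mathcal N(0,1)\ge\sqrt2\,j\big)=e^{-j^2(1+o(1))}=n^{-o(1)}.$$

A polynomial rate in Corollary 1 therefore requires an assumption beyond the source condition on $x_*$.
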